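\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,slashed}
\newcommand{\E}{{\bf E}\,}
\newcommand{\Prob}{{\bf P}}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\A}{{\cal A}}
\newcommand{\Cov}{{\cal C}}
\newcommand{\N}{{\cal N}}

\begin{document}

\begin{center}
{\bf Level Crossings and the Microscopic Spectral Density\\ of Quenched QED$_3$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 1cm
\centerline{\bf Abstract}
\medskip

We prove that the Dirac spectral density of quenched noncompact QED$_3$ near zero virtuality lies between two positive multiples of $e^4$. The theory is put on a torus, the constant gauge field is averaged over, and the bounds are uniform for large volume and ultraviolet cutoff. If the cutoff grows at least linearly with the size of the torus, the gradient of a short distance Chern-Simons term moves all small eigenvalues at asymptotically the same speed, with high probability. Every limit point of the microscopic spectral density is then a positive constant, as in the Hermitian random matrix model. The sensitivity of the smallest levels to the boundary conditions is bounded from below.

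\vskip 1cm

A fermion condensate is a property of the Dirac spectrum: it is present when the mean number of levels per unit volume and unit virtuality stays positive at the origin \cite{BC}. For three dimensions, Verbaarschot and Zahed \cite{VZ} proposed that the smallest levels are then distributed as those of a Hermitian random matrix $T$. Their model takes the condensate as an input, and they left its origin as a question. Separately, they related the passage of an eigenvalue through zero to the parity anomaly and its Chern-Simons term \cite{R}.

Without dynamical fermions their microscopic spectral density is a constant. In the matrix model the reason is that the shift $T\to T+x$ costs almost nothing when $x$ is of the order of the level spacing. A gauge theory has no such operation at hand. Its Dirac operator contains no scalar potential, a change of the gauge field pushes some levels up and others down, and parity singles out the origin.

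What, then, puts levels at zero virtuality, and what plays the role of the shift? We answer both questions for quenched noncompact QED$_3$, with estimates that survive the removal of the cutoff. The levels are supplied by crossings due to small lumps of magnetic field, and the shift is generated by the Chern-Simons term.

The evidence so far has been numerical. A quenched condensate in QED$_3$ was studied on the lattice in \cite{HK}. Karthik and Narayanan \cite{KN} extrapolated it to $1.5(1)\times10^{-4}e^4$ by matching to the matrix model, and stressed that it is finite, in contrast with even dimensions. A trend to a flat microscopic density was seen for quenched QCD$_3$ in \cite{DHKM}.

The closest analytic work concerns the Weyl operator in a smooth random {\it scalar} potential. There rare regions were proposed as a source of states at zero energy \cite{NHS}, and a nonzero density was recently obtained by Wilson \cite{W}. A scalar potential moves all levels in one direction, which is also the basis of Wegner's upper and lower bounds on the density of states \cite{We,HM}. For two dimensional Schr\"odinger operators with a random magnetic field, Erd\H os and Hasler \cite{EH} obtained an upper bound that contains a high power of the volume. We borrow their idea of probing the current of an eigenfunction with short distance modes of the field. Here we need the exact power of the volume, a lower bound as well, and control of both as the magnetic field tends to white noise.

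\medskip

The theory is put on the torus $(\mathbb R/L\mathbb Z)^3$. The Hermitian Dirac operator acts on two-component spinors,
\begin{equation}
D_A=-i\sigma\cdot\nabla+\slashed A,\qquad \slashed A=\sigma\cdot A,\qquad A=\theta+\A .
\end{equation}
The constant mode $\theta$ does not enter the Maxwell action and is uniformly distributed on $[0,2\pi/L)^3$. The remainder $\A$ is an independent centered Gaussian field with the regularized Feynman gauge propagator
\begin{equation}
\E\A_\mu(x)\A_\nu(y)=\frac{\delta_{\mu\nu}}{L^3}\sum_{k\ne0}\Cov(k)e^{ik(x-y)},
\qquad \Cov(k)=\frac{e^2}{k^2(1+k^2/\Lambda^2)} .
\end{equation}
This field is continuous, so $D_A$ is self-adjoint on $H^1$ with discrete spectrum $\lambda_n$. We use units with $e^2=1$ and always assume $L\ge100$ and $1\le\Lambda<\infty$. Positive constants $c,C$ never depend on $L$ or $\Lambda$. If $\N(I)$ is the number of eigenvalues in $I$, the spectral density is defined by $\int_I\rho=L^{-3}\E\N(I)$.

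Our first result is that {\it the density exists and satisfies}
\begin{equation}
c\le\rho(\lambda)\le C\qquad\mbox{\it for almost all }|\lambda|\le1 .
\label{main}
\end{equation}
{\it Moreover, for every interval $I\subset[-1,1]$ with $|I|\le L^{-3}$,}
\begin{equation}
cL^3|I|\le\Prob\big(\N(I)\ge1\big)\le CL^3|I| .
\label{prob}
\end{equation}
In physical units (\ref{main}) reads $ce^4\le\rho\le Ce^4$ for $|\lambda|\le e^2$. Hence the Banks-Casher integral $\int_{|\lambda|\le e^2}m\rho(\lambda)\,d\lambda/(\lambda^2+m^2)$ stays between two positive multiples of $e^4$ as $\Lambda,L\to\infty$ and $m\downarrow0$. The quenched condensate is nonzero and finite.

Our second result concerns the microscopic scale. {\it Let $\Lambda\ge L$, let $\varphi\in C_c^\infty(\mathbb R)$ be real, and let $F\in C^1(\mathbb R)$ have a bounded derivative. Put $S_u=\sum_n\varphi(L^3\lambda_n+u)$. Then, for large $L$ and $|u|\le L$,}
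\begin{equation}
\big|\E F(S_u)-\E F(S_0)\big|\le C_{F,\varphi}\,|u|\,L^{-1/50}.
\label{shift}
\end{equation}
Take $F(x)=x$ and use (\ref{main}). It follows that every sequence with $L\to\infty$ and $\Lambda\ge L$ has a subsequence along which, weakly,
\begin{equation}
\rho(z/L^3)\longrightarrow\rho_S(z)=\frac\Sigma\pi,\qquad 0<\Sigma<\infty ,
\label{flat}
\end{equation}
with $\Sigma$ independent of $z$. This is the formula of \cite{VZ} at $N_f=0$. Taking $F=\cos$ and $F=\sin$ shows that every limit in law of the point process $\{L^3\lambda_n\}$ is translation invariant. By (\ref{prob}) it is nonempty with positive probability.

Our third result is that {\it the smallest levels respond to the twist angles $\phi=L\theta$ on the scale of the mean spacing,}
\begin{equation}
\E\sum_{L^3|\lambda_n|\le1}\big|\nabla_\phi(L^3\lambda_n)\big|^4\ge c .
\label{twist}
\end{equation}

\medskip

We first fix the notation and record two tools. We write $\|\cdot\|$ for the $L^2$ and operator norms, $\|\cdot\|_a$ for the norm of the Sobolev space $H^a$, and $\langle p\rangle=(1+p^2)^{1/2}$. The ball of radius $r$ about the origin is $B_r$. We put $B=B_1$, and $\|\cdot\|_B$ is the norm of $L^2(B)$. We fix a smooth radial function $0\le\chi\le1$, equal to 1 on $B_{1/2}$ and supported in $B$, and put $\eta(x)=\chi(x/2)$. For a random variable, $Y\prec y$ means $(\E|Y|^q)^{1/q}\le C_q\,y$ for all $q<\infty$.

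The first tool is a change of variables. Let $h$ be a smooth real vector field with mean $\bar h$. Adding $th$ to $A$ shifts $\theta$ by $t\bar h$ and $\A$ by $t(h-\bar h)$. For any $\Phi\ge0$ with period $2\pi/L$ in each $\theta_\mu$, the Cameron-Martin formula gives
\begin{equation}
\E\Phi(A)=\E\big[\Phi(A+th)\,e^{-t\zeta-t^2\alpha^2/2}\big].
\label{cm}
\end{equation}
Here $\zeta=\zeta(\A)$ is a centered Gaussian of variance $\alpha^2$, and $\alpha\le\|h\|_2$ because $1/\Cov(k)\le\langle k\rangle^4$. Eigenvalues and bilinears of eigenfunctions have the required period by gauge invariance.

The second tool counts crossings. Let $H$ be $D_A$ plus a bounded potential, and let $W$ be bounded and Hermitian. By Rellich's theorem \cite{K}, $H+tW$ has eigenvalues $\lambda_n(t)$ and an orthonormal eigenbasis $\psi_n(t)$ that are analytic in $t$, with $\lambda_n'=\langle\psi_n,W\psi_n\rangle$. Call $(n,t)$ a crossing of $\lambda$ if $\lambda_n(t)=\lambda$. For any measurable set ${\cal S}$ of pairs $(n,t)$,
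\begin{equation}
\sum_n\int dt\;1_{\cal S}(n,t)\,1_I(\lambda_n(t))\,|\lambda_n'(t)|=\int_I d\lambda\;\#\{\mbox{crossings of $\lambda$ in }{\cal S}\}.
\label{area}
\end{equation}
Two distinct crossings of the same $\lambda$ satisfy
\begin{equation}
\langle\psi_n(t),W\psi_{n'}(t')\rangle=0 .
\label{orth}
\end{equation}
For $t\ne t'$ this follows by subtracting the two eigenvalue equations, and for $t=t'$ by differentiating one of them.

\medskip

We begin with the regularity of the eigenfunctions. As $\Lambda\to\infty$ the product $\slashed\A\psi$ is not defined by power counting. The remedy is the frequency decomposition of paracontrolled calculus \cite{GIP,AC}, and we prove the version we need. In view of a later rescaling, assume only that $\A$ is continuous and that $\Cov$ is even, with $\Cov(k)\le g^2/k^2$ and $g\le1$. Put $s=0.45$. We claim that there is a random $\kappa\prec g$ such that all $v\in H^1$ supported in $B$ satisfy
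\begin{equation}
\|\slashed\A v\|_{s-1}\le\kappa\,\big(\|D_\A v\|+\|v\|\big).
\label{uv}
\end{equation}

Let $\xi=\eta\slashed\A$. Let $Q_j$ project on momenta $|p|<2^j$, and put $P_0=Q_0$, $P_j=Q_j-Q_{j-1}$ and $R=D_0^{-1}(1-P_0)$. For $|k|\le1$ the Fourier transform of $\eta f$ is bounded by $C\|\eta f\|_{-1}$, and $L^{-3}\sum_{0<|k|\le1}k^{-2}\le C$. Thus $\|\Cov^{1/2}\eta f\|\le Cg\|\eta f\|_{-1}$, and in particular
\begin{equation}
\|\Cov^{1/2}\eta f\|\le Cg\|f\|_{-1},\qquad \|\Cov^{1/2}\eta e^{ipx}\|\le Cg\langle p\rangle^{-1}.
\label{cov}
\end{equation}

In $Q_j\xi Q_j$ we may replace the function $\xi$ by its part $\xi_j$ with $|p|<2^{j+1}$. By (\ref{cov}), both $\sup_x\E|\xi_j(x)|^2$ and $\int\E|\xi_j|^2$ are at most $Cg^22^j$. Hence $\E\int|\xi_j|^q\le C_q(g^22^j)^{q/2}$ for $q\ge2$. Bernstein's inequality $\|\xi_j\|_{L^\infty}\le C2^{3j/q}\|\xi_j\|_{L^q}$, with $q$ large, gives $\|Q_j\xi Q_j\|\prec g2^{0.505j}$.

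Next let $j\ge4$ and $l=\lfloor j/4\rfloor$, and consider $Q_l\xi P_jR\xi Q_l$. If $R_j$ is the symbol of $P_jR$, then $\E\xi P_jR\xi=\eta{\cal M}_j\eta$, where ${\cal M}_j$ has the symbol
\[
{\cal M}_j(p)=L^{-3}\sum_{k\ne0}\sum_\mu\Cov(k)\,\sigma_\mu R_j(p+k)\sigma_\mu .
\]
Since $R_j$ is odd, we may subtract $R_j(k)$ from $R_j(p+k)$. For $|p|\le2^{j-2}$ only $2^{j-2}\le|k|\le2^{j+1}$ contributes. The difference is $O(|p|2^{-2j})$, except within distance $|p|$ of the boundary of the shell, where it is $O(2^{-j})$. Therefore $|{\cal M}_j(p)|\le Cg^2\langle p\rangle2^{-j}$. For larger $p$ this bound follows by taking absolute values. The mean of our operator thus has norm at most $Cg^22^{l-j}$.

Its matrix elements between plane waves $e^{ipx}$, $e^{ip'x}$ with $|p|,|p'|<2^l$ are quadratic forms in white noise. The variance of such a form is at most twice its squared Hilbert-Schmidt norm. By (\ref{cov}), the operator $\Cov^{1/2}\eta e^{\pm ipx}P_j$ has norm at most $Cg2^{-j}$ and Hilbert-Schmidt norm at most $Cg2^{j/2}$. Also $\|P_jR\|\le2^{1-j}$. Each variance is therefore at most $Cg^42^{-3j}$. Summing with the weight $L^{-6}$ over $p,p'$ and using Gaussian hypercontractivity, the fluctuating part has Hilbert-Schmidt norm $\prec g^22^{3l-3j/2}$. Both parts are $\prec g^22^{-3j/4}$.

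Summing over $j$, we obtain one random variable $\kappa_0\prec g$ with
\begin{equation}
\|Q_j\xi Q_j\|\le\kappa_02^{0.51j}\quad(j\ge0),\qquad
\|Q_l\xi P_jR\xi Q_l\|\le\kappa_0^22^{-j/2}\quad(j\ge4).
\label{blocks}
\end{equation}

The rest of the proof of (\ref{uv}) is deterministic. For $j_0\ge3$ write $\xi=\xi_++\xi_-+\xi_\circ$, where
\[
\xi_+=\sum_{j>j_0}P_j\xi Q_{j-1},\quad \xi_-=\sum_{j>j_0}Q_{j-1}\xi P_j,\quad
\xi_\circ=Q_{j_0}\xi Q_{j_0}+\sum_{j>j_0}P_j\xi P_j .
\]
Since $\xi$ is bounded, all three map $H^1$ into $H^{-s}$. By (\ref{blocks}), the maps $\xi_+:L^2\to H^{s-1}$ and $\xi_-R:H^{-s}\to L^2$ have norm at most $C\kappa_02^{-0.04j_0}$. Take the least $j_0\ge3$ for which this bound is at most $1/2$. Then $2^{j_0}\le C(1+\kappa_0)^{25}$.

We have $\xi_-R\xi_+=\sum_{j>j_0}T_j$ with $T_j=Q_{j-1}\xi P_jR\xi Q_{j-1}$ and $\|T_j\|\le2\kappa_0^22^{0.02j}$. Splitting off $Q_lT_jQ_l$ shows that the norm of $T_j:H^{0.3}\to H^{-0.3}$ is at most $C\kappa_0^2(2^{-j/2}+2^{0.02j-0.3l})$, which is summable. The norm of $\xi_\circ$ between the same spaces is at most $C\kappa_02^{0.51j_0}$.

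Now put $f=D_\A v=D_0v+\xi v$. Then
\[
\xi_-v=\xi_-RD_0v=\xi_-R\,(f-\xi_\circ v)-\xi_-R\xi_+v-\xi_-R\,\xi_-v ,
\]
and the last term can be absorbed on the left. With $\kappa_1=C\kappa_0(1+\kappa_0)^{13}$ we get
\begin{equation}
\|\xi_-v\|_{-s}+\|\xi v\|_{s-1}\le\kappa_1\big(\|f\|+\|v\|_{0.3}\big).
\label{lower}
\end{equation}
Insert this in $\|v\|_s\le\|f\|+\|v\|+\|\xi v\|_{s-1}$ and use $\|v\|_{0.3}\le\|v\|_s^{2/3}\|v\|^{1/3}$. The result is $\|v\|_s\le C(1+\kappa_1)^3(\|f\|+\|v\|)$. Together with (\ref{lower}) this proves (\ref{uv}).

Let $K=K(\A)\ge1$ be the least constant such that
\begin{equation}
\|v\|_s\le K\big(\|D_\A v\|+\|v\|\big)
\label{K}
\end{equation}
for all $v\in H^1$ supported in $B$. We have shown that $K\prec1$. By its definition, $K$ changes by at most a factor 3 when a field bounded by 1 is added to $A$.

\medskip

We turn to the upper bound. Let $V$ be a nonrandom scalar potential with $|V|\le1$, and let $H=D_A+V$. We will show that for all intervals $I\subset[-2,2]$
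\begin{equation}
\E\N_B\le C|I|,\qquad \N_B=\Tr\big(1_B1_I(H)\big).
\label{wegner}
\end{equation}
At $V=0$, translation invariance then gives the upper bounds in (\ref{main}) and (\ref{prob}). The idea is that a two-component spinor always carries a current, $|\psi^\dagger\sigma\psi|=|\psi|^2$. A level with weight in $B$ must therefore move under some local change of the field, while (\ref{orth}) limits how many levels can move through a given point.

Work on the event ${\cal E}_m=\{2^m\le K<2^{m+1}\}$, $m\ge0$. Let $\psi$ be an eigenfunction with eigenvalue in $I$, and put $v=\chi\psi$. By (\ref{K}),
\begin{equation}
\|v(\cdot+y)-v\|\le2|y|^s\|v\|_s\le C2^m|y|^s\|\psi\|_B .
\label{modulus}
\end{equation}
For a small $\epsilon$, to be fixed below, put $\delta=(\epsilon2^{-m})^{1/s}$ and $\tau=\epsilon\delta^3$. For $|y|\le2$ let $h_{y\mu}$ be the field along the $\mu$-axis with magnitude $\chi((x-y)/\delta)\chi(x)^2$. The $L^1$ norm of the current $v^\dagger\sigma v$ is $\|v\|^2$. Comparing this current with its convolution with the normalized bump $\chi(\cdot/\delta)$, and using (\ref{modulus}), gives
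\[
\|v\|^2\le C\delta^{-3}\sum_\mu\int_{|y|\le2}dy\,|\langle\psi,\slashed h_{y\mu}\psi\rangle|+C\epsilon\|\psi\|_B^2 .
\]
Let $\Pi_\lambda$ be the eigenprojections of $H$, and define
\[
\Phi_h=1_{{\cal E}_m}\Big(\sum_{\lambda\in I}\Tr|\Pi_\lambda\slashed h\Pi_\lambda|-\tau\N_B\Big)_+ .
\]
Summing over the eigenfunctions, we find on ${\cal E}_m$
\begin{equation}
\Tr\big(\chi^21_I(H)\big)\le C\epsilon\,\N_B+C\delta^{-3}\sum_\mu\int_{|y|\le2}dy\;\Phi_{h_{y\mu}},
\label{local}
\end{equation}
with $C$ independent of $\epsilon$ and $m$.

Fix $h=h_{y\mu}$ and follow the levels of $H+t\slashed h$ for $0\le t\le1$. Call a crossing {\it fast} if $A+th\in{\cal E}_m$ and $|\lambda_n'(t)|>\tau\|\psi_n(t)\|_B^2$. We claim that each $\lambda\in I$ has at most $C(2^m/\tau)^{3/s}$ fast crossings.

Suppose that we are given $\nu$ of them. Normalize their eigenfunctions in $L^2(B)$, and let $v_1,\dots,v_\nu$ be their products with $\chi$. Write $\slashed h=\chi b\chi$ with $\|b\|\le1$. By (\ref{orth}) the matrix $\langle v_i,bv_k\rangle$ is diagonal, with entries of modulus greater than $\tau$. Let $\Pi$ average over the cubes of a grid covering $B$. By (\ref{modulus}) we can achieve $\|v_k-\Pi v_k\|\le\tau/2$ with $\Pi$ of rank $d\le C(2^m/\tau)^{3/s}$. Our matrix then differs from the matrix $\langle v_i,b\Pi v_k\rangle$, of rank at most $d$, by a matrix of trace norm at most $\sqrt\nu\cdot\sqrt\nu\,\tau/2$. Comparing singular values gives $(\nu-d)\tau\le\nu\tau/2$. Hence $\nu\le2d$, as claimed.

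By (\ref{orth}), the analytic eigenbasis diagonalizes each $\Pi_\lambda\slashed h\Pi_\lambda$. Therefore $\Phi_h(A+th)$ is at most the sum of $|\lambda_n'(t)|$ over the fast crossings at time $t$ with $\lambda_n(t)\in I$. By (\ref{area}),
\[
\int_0^1\Phi_h(A+th)\,dt\le C(2^m/\tau)^{3/s}\,|I|\;1_{\{K(\A)\ge2^m/3\}} .
\]
Since $\|h\|_2\le C\delta^{-2}$, the weight in (\ref{cm}) has a bounded second moment for $0\le t\le\delta^2$. Averaging (\ref{cm}) over this range and using the Cauchy-Schwarz inequality yields
\[
\E\Phi_h\le C\delta^{-2}(2^m/\tau)^{3/s}\,|I|\;\Prob(K\ge2^m/3)^{1/2}.
\]
As $K\prec1$, the last factor decays faster than any power of $2^{-m}$. Summing (\ref{local}) over $m$ gives $\E\Tr(\chi^21_I(H))\le C\epsilon\,\E\N_B+C_\epsilon|I|$.

The same holds for all translates of $B$. Let $n_*$ be the supremum of $\E\N_B$ over these translates. It is finite, because $\N_B\le CL^3(3+\sup|A|)^3$. Covering a unit ball by balls of radius $1/2$ gives $n_*\le C\epsilon n_*+C_\epsilon|I|$. For small $\epsilon$ this proves (\ref{wegner}).

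The potential $V$ was included in order to bound the propagator at real $\lambda$. Let $\Gamma_1(\lambda)=1_B(D_A-\lambda)^{-1}1_B$, which is compact and Hermitian. If it has an eigenvalue $\gamma$ with $|\gamma|>M\ge1$, then $\lambda$ is an eigenvalue of $D_A+t1_B$ at $t=-1/\gamma$. So (\ref{area}) and (\ref{wegner}) give
\begin{equation}
\int_I\Prob\big(\|\Gamma_1(\lambda)\|>M\big)\,d\lambda\le\int_{-1/M}^{1/M}\E\Tr\big(1_B1_I(D_A+t1_B)\big)\,dt\le\frac{C|I|}M .
\label{tight}
\end{equation}

\medskip

For the lower bound we must exhibit crossings. They come from the zero mode of Loss and Yau \cite{LY}. Let $G_0$ be the free propagator on $\mathbb R^3$, the convolution with $i\slashed x/4\pi|x|^3$, and put $\Gamma^0=1_BG_01_B$. We claim that there are a smooth real field $a$ supported in $B$ and constants $\epsilon_0>0$, $n_0$ such that every compact Hermitian $\Gamma$ on $L^2(B)$ with $\|\Gamma-\Gamma^0\|\le\epsilon_0$ satisfies
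\begin{equation}
1\le\sum_{0\le t\le2}\dim\ker(1+t\slashed a\,\Gamma)\le n_0 .
\label{ly}
\end{equation}

Put $\omega=3/(1+x^2)$ and $U=(1+i\slashed x)/\sqrt{1+x^2}$, and define a unit vector field by $\slashed n=U\sigma_3U^{-1}$. By conformal covariance, ${\cal K}=\omega^{1/2}G_0\omega^{1/2}$ is unitarily equivalent to $\frac32$ times the inverse Dirac operator of the unit three-sphere. That Dirac operator has eigenvalues $\pm(k+\frac32)$, $k\ge0$, of multiplicity $(k+1)(k+2)$ \cite{B}. Thus ${\cal K}$ is a compact contraction whose eigenspaces for $\pm1$ are two dimensional. Differentiation shows that $D_0(\omega U^{\pm1}z)=\pm\omega^2U^{\pm1}z$ for $z\in\mathbb C^2$, so these eigenspaces consist of the spinors $\omega^{3/2}U^{\pm1}z$.

A fixed vector $f$ of the contraction $\slashed n{\cal K}$ is also fixed by its adjoint ${\cal K}\slashed n$. Hence $\slashed nf$ is again fixed by $\slashed n{\cal K}$. The fixed space is therefore spanned by vectors with $\slashed nf={\cal K}f=\pm f$. The upper sign means $\sigma_3z=z$. The lower sign requires $\sigma_3U^{-2}z=-U^{-2}z$ for all $x$, and the points $x=0$ and $x=(1,0,0)$ force $z=0$. A contraction has no Jordan block at 1, so 1 is an algebraically simple eigenvalue of $\slashed n{\cal K}$.

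If ${\cal K}'$ is Hermitian and close to ${\cal K}$, then $\slashed n{\cal K}'$ has exactly one eigenvalue $\gamma$ in a small disc about 1. This eigenvalue is real, because $\slashed n{\cal K}'$ is similar to its adjoint. Let $\chi_1=\chi(\cdot/r_1)$ with $r_1$ large. Since ${\cal K}$ is compact, the argument applies to ${\cal K}'=\chi_1\omega^{1/2}\Gamma\omega^{1/2}\chi_1$ whenever $\Gamma$ is close to the restriction of $G_0$ to $B_{r_1}$. Then $1+t\slashed a\Gamma$ has a kernel for $a=-\chi_1^2\omega n$ and $t=1/\gamma\in[0,2]$. Rescaling $B_{r_1}$ to $B$ gives the lower bound in (\ref{ly}). The upper bound holds because the number of eigenvalues of modulus at least $1/2$ is bounded in a neighborhood of the compact operator $\slashed a\Gamma^0$.

To apply (\ref{ly}), we show that the true propagator looks free on a small ball. Let $|\lambda|\le1$ lie outside the spectrum. For $r\le1$ put $A^r(x)=rA(rx)$, a field on the torus of side $L/r$, and let
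\[
\Gamma_r=1_B(D_{A^r}-r\lambda)^{-1}1_B .
\]
The propagator of $\A^r$ is at most $r/k^2$. So (\ref{uv}) holds for $\A^r$ with a constant $\kappa^{(r)}\prec\sqrt r$.

Take $\vartheta\le1/4$ and a unit vector $f$ supported in $B_\vartheta$. Let $\psi=(D_{A^r}-r\lambda)^{-1}f$ and $v=\chi\psi$. Then $\|\psi\|_B\le\|\Gamma_r\|$ and
\[
D_0v=f-i(\sigma\cdot\nabla\chi)\psi+w,\qquad w=r(\lambda-\slashed\theta)v-\slashed\A^rv .
\]
By (\ref{uv}), $\|w\|_{-1}\le C(r+\kappa^{(r)})(1+\|\Gamma_r\|)$. All terms are supported in $B$, so we may regard them as functions on $\mathbb R^3$ and apply $G_0$. Since $\eta G_01_B$ maps $L^2$ to $H^1$, duality gives $\|G_0w\|_B\le C\|w\|_{-1}$. The term with $\nabla\chi$ is supported in $|x|\ge1/2$, so its image is pointwise at most $C\|\Gamma_r\|$ on $B_\vartheta$. Its $L^2$ norm there is at most $C\vartheta^{3/2}\|\Gamma_r\|$. Rescaling $B_\vartheta$ to $B$ divides propagators by $\vartheta$, and we obtain
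\begin{equation}
\|\Gamma_{\vartheta r}-\Gamma^0\|\le C\Big(\vartheta^{1/2}+\frac{r+\kappa^{(r)}}\vartheta\Big)\big(1+\|\Gamma_r-\Gamma^0\|\big).
\label{step}
\end{equation}

Choose first $\vartheta$ and then $r_0$ small. By Markov's inequality, with probability at least $0.9$ the prefactor in (\ref{step}) is at most $\min(1/2,\epsilon_0/4)$ at all the scales $r=r_0\vartheta^k$, $k\ge0$. Call this event ${\cal R}$. It does not depend on $\lambda$. On ${\cal R}$ the distances $d_k=\|\Gamma_{r_0\vartheta^k}-\Gamma^0\|$ obey
\[
d_{k+1}\le\epsilon_0/4+d_k/2,\qquad d_0\le\|\Gamma_1(\lambda)\|/r_0+\|\Gamma^0\| .
\]
Given $M$, there is thus a nonrandom $r$ such that, on ${\cal R}$, the bound $\|\Gamma_1(\lambda)\|\le M$ implies $\|\Gamma_r-\Gamma^0\|\le\epsilon_0$. Put $h(x)=r^{-1}a(x/r)$. The resolvent maps $\ker(1+t\slashed a\Gamma_r)$ bijectively onto $\ker(D_{A^r+ta}-r\lambda)$. By (\ref{ly}), such a $\lambda$ has between 1 and $n_0$ crossings along the path $A+th$, $0\le t\le2$.

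Now let $I\subset[-1,1]$ be a closed interval with $|I|\le z_1L^{-3}$, and let $I_\pm$ be the adjacent intervals of the same length. Let ${\cal G}$ be the event that ${\cal R}$ holds, that $D_A$ has no spectrum in $I_-\cup I\cup I_+$, that each of $I_\pm$ contains a point with $\|\Gamma_1\|\le M$, and that $|\zeta|\le2\alpha$ in (\ref{cm}). By (\ref{wegner}) and (\ref{tight}), $\Prob({\cal G})\ge1/2$ for suitable constants $z_1$ and $M$.

In a spectral gap $\Gamma_1(\lambda)$ increases with $\lambda$. On ${\cal G}$ we therefore have $\|\Gamma_1(\lambda)\|\le M$ throughout $I$, and every point of $I$ has between 1 and $n_0$ crossings. A level can enter $I$ only through an endpoint, so $I$ never contains more than $2n_0$ levels along the path. Put
\[
\Phi(A)=\Tr\big(|h|\,1_I(D_A)\big)\,1_{\{\N(I)\le2n_0\}} .
\]
By (\ref{area}), $\int_0^2\Phi(A+th)\,dt\ge|I|$ on ${\cal G}$. Then (\ref{cm}) and translation invariance give
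\[
\frac{|I|}2\le2e^{4\alpha+2\alpha^2}\,\E\Phi(A)\le2e^{4\alpha+2\alpha^2}\,\|h\|_{L^1}\,\frac{2n_0}{L^3}\,\Prob\big(\N(I)\ge1\big).
\]
This is the lower bound in (\ref{prob}); for a longer interval we pass to a subinterval. Letting $|I|\to0$ gives the lower bound in (\ref{main}).

\medskip

We come now to the Chern-Simons term. Its relation to the net spectral flow is classical \cite{APS,T}. In the matrix model, Kanazawa, Kieburg and Verbaarschot \cite{KKV} represent it through ${\rm Tr}\,T$, whose gradient is the rigid shift. We will see that in the gauge theory it acts in this way on each small eigenvalue.

Let $\Lambda\ge L$, choose $N=2^j$ with $\sqrt L\le N<2\sqrt L$, and put
\begin{equation}
X=\frac1N\,{\rm curl}\,P_j\A=\frac{\delta}{\delta\A}\,\frac1{2N}\int P_j\A\cdot{\rm curl}\,P_j\A .
\end{equation}
We claim that, {\it outside an event of probability $O(L^{-q})$ for every $q$, all normalized eigenfunctions of $D_A$ with $|\lambda|\le1$ satisfy}
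\begin{equation}
\langle\psi,\slashed X\psi\rangle=-\frac1{\pi^2}+O(L^{-1/50}).
\label{speed}
\end{equation}

The main term comes from $Q_l\slashed XR\xi Q_l$, where again $l=\lfloor j/4\rfloor$. We have $\E\slashed XR\xi={\cal M}\eta$, with
\[
{\cal M}(p)=\frac{-i}{NL^3}\sum_{N/2\le|k|<N}\Cov(k)\,\epsilon_{\mu\beta\nu}k_\beta\,\sigma_\mu R(p+k)\sigma_\nu .
\]
The identity $-i\epsilon_{\mu\beta\nu}k_\beta\sigma_\mu\slashed k\sigma_\nu=2k^2$ shows that ${\cal M}(0)$ is a scalar,
\[
{\cal M}(0)=\frac2{NL^3}\sum_{N/2\le|k|<N}\Cov(k)=\frac1{2\pi^2}+O(1/L).
\]
Also ${\cal M}(p)-{\cal M}(0)=O(|p|/N)$ for $|p|<2^l$. The fluctuation is estimated as before (\ref{blocks}). Indeed, the intermediate momentum lies in $[N/4,2N)$, and $X$ is obtained from white noise by a multiplier of norm at most $C/N$. Each plane wave matrix element therefore has variance $O(N^{-3})$. Altogether
\begin{equation}
\Big\|Q_l\Big(\slashed XR\xi-\frac\eta{2\pi^2}\Big)Q_l\Big\|\prec N^{-3/4}.
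\label{self}
\end{equation}

Choose a smooth partition of unity $\sum_x\chi_x^2=1$ by $O(L^3)$ functions with bounded gradients, supported in unit balls of bounded overlap. Let $\lesssim$ denote an inequality up to a factor $L^\epsilon$, with $\epsilon$ as small as we like. Outside an event of probability $O(L^{-q})$, the bounds $\prec$ on $\kappa_0$, $K$ and (\ref{self}) hold with $\lesssim$ in all these balls at once. In particular $j_0<j$ for large $L$. Since $\E|X(x)|^2\le CN$, Bernstein's inequality lets us also assume $\sup|X|\lesssim N^{1/2}$.

Consider one ball, say $B$, and scale $\psi$ so that $\|\psi\|_B=1$. Put $v=\chi_x\psi$, $v_1=Q_lv$, $v_2=v-v_1$ and $f=D_\A v$. Then $\|f\|\le C$. By (\ref{K}) and (\ref{lower}),
\[
\|v\|_s+\|\xi_-v\|_{-s}\lesssim1,\qquad \|v_2\|\lesssim N^{-s/4}.
\]
As $Q_{j-2}\slashed XQ_{j-2}=0$, we have
\[
\langle v,\slashed Xv\rangle=2\,{\rm Re}\langle\slashed Xv_1,v\rangle+\langle v_2,\slashed Xv_2\rangle,\qquad
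|\langle v_2,\slashed Xv_2\rangle|\lesssim N^{1/2-s-s/4}=N^{-1/16}.
\]
The spinor $w=R\slashed Xv_1$ lies in the shells $j-1,j,j+1$, and $\|w\|\lesssim N^{-1/2}$. The equation $D_0v=f-\xi v$ gives
\[
\langle\slashed Xv_1,v\rangle=\langle w,D_0v\rangle=\langle w,f\rangle-\langle w,\xi v_2\rangle-\langle v_1,\slashed XR\xi v_1\rangle .
\]
For each of these three shells, $P_m\xi v_2=P_m\xi Q_mv_2+P_m\xi_-v$ has norm $\lesssim N^{0.51-s/4}+N^s$. The first two terms on the right are thus $\lesssim N^{-1/20}$. The third is given by (\ref{self}), and $\eta v=v$. Undoing the scaling of $\psi$, we find
\[
\Big|\langle v,\slashed Xv\rangle+\frac1{\pi^2}\|v\|^2\Big|\lesssim N^{-1/20}\,\|\psi\|_B^2 .
\]
Since $N^{-1/20}\le L^{-1/40}$, the sum over the partition proves (\ref{speed}).

To deduce (\ref{shift}) we integrate by parts along $X$. On the $O(N^3L^3)$ real modes in the shell, $X$ is a linear vector field. Its matrix is symmetric and traceless, commutes with $\Cov$, and has norm at most 1. Hence
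\begin{equation}
\E\partial_XF(S_u)=\E\big[F(S_u)\,Y\big],\qquad Y=\langle\A,\Cov^{-1}X\rangle\prec(NL)^{3/2}\le CL^{9/4}.
\label{ibp}
\end{equation}
Let $I_u\subset[-1,1]$ be an interval of length $O(L^{-3})$ containing the support of $\varphi(L^3\lambda+u)$. By (\ref{main}), $\E\N(I_u)=O(1)$. By (\ref{speed}),
\begin{align*}
L^{-3}\partial_XF(S_u)&=F'(S_u)\sum_n\varphi'(L^3\lambda_n+u)\langle\psi_n,\slashed X\psi_n\rangle\\
&=-\frac1{\pi^2}\,\partial_uF(S_u)+O\big(L^{-1/50}\N(I_u)\big).
\end{align*}
On the right of (\ref{ibp}) we use $|F(S_u)|=O(1+\N(I_u))$ and $|Y|\lesssim L^{9/4}$.

It remains to dispose of the exceptional event. By (\ref{K}) and the partition of unity, every $\psi$ in the spectral subspace of $[-1,1]$ has $\|\psi\|_s\le Z\|\psi\|$, with $Z\prec L^3$. The projection on $|p|\le(2Z)^{1/s}$ is then injective on this subspace, so $\N([-1,1])\prec L^C$ uniformly in $\Lambda$. All quantities above therefore have moments polynomial in $L$, and the exceptional event is negligible by the Cauchy-Schwarz inequality. We conclude that $|\partial_u\E F(S_u)|\le C_{F,\varphi}L^{-1/50}$, which is (\ref{shift}).

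\medskip

Lastly we prove (\ref{twist}). Vafa and Witten \cite{VW} showed that on a fixed compact spin manifold there is a constant $C$ such that, in every gauge field, the Dirac operator has an eigenvalue in $[-C,C]$. By uniform approximation this includes continuous fields. Apply it to the periodic extension of $\A$ on the torus of side $kL$, rescaled to unit size. By Bloch decomposition, some $D_{\theta+\A}$ has an eigenvalue of modulus at most $C/kL$. Letting $k\to\infty$, we see that every $\A$ has an exact zero mode at some twist.

Fix $\A$ and label the eigenvalues in increasing order, as Lipschitz functions of $\phi\in[0,2\pi]^3$. For $0<z\le1$ let
\[
G(\phi)=\Big(\sum_n(z-L^3|\lambda_n|)_+^4\Big)^{1/4}.
\]
The zero mode gives $\sup G\ge z$. By H\"older's inequality, $|\nabla G|^4$ is almost everywhere at most the sum in (\ref{twist}). By (\ref{main}), $\E G^4\le Cz^5$. The Sobolev embedding of $W^{1,4}$ into $L^\infty$ on the cube, averaged over $\A$, gives $z^4\le Cz^5+C\,\E|\nabla G|^4$. For a small constant $z$ this proves (\ref{twist}).

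Since the current is conserved, $|\partial\lambda_n/\partial\phi_\mu|$ is at most the weight of $\psi_n$ in any unit slab normal to the $\mu$-axis. By (\ref{twist}), the weights in the least occupied slabs cannot be exponentially small in $L$ in the mean.

\medskip

In summary, quenched noncompact QED$_3$ has a finite and nonzero spectral density at zero virtuality, of the size $e^4$ fixed by dimensional analysis. The density is finite because a local change of the field can move only a limited number of levels quickly through a given point. It is nonzero because a Loss-Yau lump, whose size is a fixed fraction of $1/e^2$, has bounded action and forces a crossing. Such lumps provide a semiclassical source of the kind that was missing in \cite{VZ}, although we do not claim that they dominate the condensate. In the limit $\Lambda\ge L\to\infty$ the microscopic density is flat, because the Chern-Simons term translates the spectrum at negligible cost.

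Several points remain open. We have not shown that $\Sigma$ in (\ref{flat}) is independent of the subsequence, or that it equals the Banks-Casher limit. We have not identified the higher correlations with those of the Gaussian unitary ensemble. Our proofs also use the Gaussian form of the measure, so they do not cover dynamical fermions or the Yang-Mills field. In the latter case a large gauge transformation supplies a crossing directly, and the difficulty lies in bounding its cost uniformly in the cutoff.

\begin{thebibliography}{99}
\bibitem{BC} T. Banks and A. Casher, Nucl. Phys. {\bf B169} (1980) 103.
\bibitem{VZ} J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. {\bf 73} (1994) 2288, hep-th/9405005.
\bibitem{R} A.N. Redlich, Phys. Rev. Lett. {\bf 52} (1984) 18.
\bibitem{HK} S. Hands and J.B. Kogut, Nucl. Phys. {\bf B335} (1990) 455.
\bibitem{KN} N. Karthik and R. Narayanan, {\it Flavor and topological current correlators in parity-invariant three-dimensional QED}, arXiv:1705.11143.
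\bibitem{DHKM} P.H. Damgaard, U.M. Heller, A. Krasnitz and T. Madsen, {\it A quark-antiquark condensate in three-dimensional QCD}, hep-lat/9803012.
\bibitem{NHS} R. Nandkishore, D.A. Huse and S.L. Sondhi, Phys. Rev. {\bf B89} (2014) 245110.
\bibitem{W} J.H. Wilson, {\it Non-vanishing density of states in disordered Weyl semimetals}, arXiv:2609.30372.
\bibitem{We} F. Wegner, Z. Phys. {\bf B44} (1981) 9.
\bibitem{HM} P.D. Hislop and P. M\"uller, Proc. Amer. Math. Soc. {\bf 136} (2008) 2887.
\bibitem{EH} L. Erd\H os and D. Hasler, Commun. Math. Phys. {\bf 309} (2012) 507, arXiv:1012.5185.
\bibitem{K} T. Kato, {\it Perturbation Theory for Linear Operators}, Springer, Theorem VII.3.9.
\bibitem{GIP} M. Gubinelli, P. Imkeller and N. Perkowski, Forum Math. Pi {\bf 3} (2015) e6.
\bibitem{AC} R. Allez and K. Chouk, {\it The continuous Anderson Hamiltonian in dimension two}, arXiv:1511.02718.
\bibitem{LY} M. Loss and H.-T. Yau, Commun. Math. Phys. {\bf 104} (1986) 283.
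\bibitem{B} C. B\"ar, J. Math. Soc. Japan {\bf 48} (1996) 69.
\bibitem{APS} M.F. Atiyah, V.K. Patodi and I.M. Singer, Math. Proc. Cambridge Philos. Soc. {\bf 79} (1976) 71.
\bibitem{T} C.H. Taubes, Commun. Anal. Geom. {\bf 15} (2007) 569.
\bibitem{KKV} T. Kanazawa, M. Kieburg and J.J.M. Verbaarschot, {\it Random matrix approach to three-dimensional QCD with a Chern-Simons term}, arXiv:1904.03274.
\bibitem{VW} C. Vafa and E. Witten, Commun. Math. Phys. {\bf 95} (1984) 257; see also M.F. Atiyah, Lecture Notes in Math. {\bf 1111} (1985) 251.
\end{thebibliography}

\end{document}
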